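# Nonlinear Metric Learning from Two Preference Comparisons per User

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a shared metric under the ideal point model when the metric is nonlinear and each user answers very few questions. Existing recovery guarantees concern Mahalanobis distances on $\mathbb R^d$, and the finite-sample ones need either about $d$ comparisons per user or items on low-dimensional subspaces. We prove that two binary comparisons per user determine an arbitrary smooth Riemannian metric up to scale, in every dimension $d\ge2$. They also determine an unknown nonlinear representation of the items and its dimension. Users are sampled from an unknown population whose ideal points fill some open set, and each may have a different unknown utility curve and link function. The number two is optimal, since one comparison per user can reveal nothing. Under quantitative regularity conditions, a spectral algorithm estimates the metric at any given item, on a common scale, from $\mathrm{poly}(d)\,\varepsilon^{-2-O(1/s)}$ users, where $s$ is the order of smoothness. Our lower bounds match the exponent of $\varepsilon$ up to $O(1/s)$, for both pointwise and uniform recovery.

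## 1 Introduction

Preference comparisons are cheap to collect, and they carry information about how people perceive similarity. In the ideal point model (Coombs, 1950), a user with latent ideal point $u$ favors item $x$ over item $x'$ when
$$\rho(x,u)<\rho(x',u),$$
where the metric $\rho$ is common to all users. Items usually come with a pre-trained embedding in $\mathbb R^d$, and the task is to learn $\rho$ on top of it.

Xu and Davenport (2020) posed this problem for one user and a Mahalanobis distance. Canal et al. (2022) proved that $\Theta(d)$ comparisons from each of many users recover the distance together with the ideal points. Wang, So and Vinayak (2024) asked whether the distance alone can be learned from $o(d)$ comparisons per user. They proved that, for generic items, up to $d$ comparisons per user can be explained by every Mahalanobis distance. They then gave an algorithm for items in a union of low-dimensional subspaces.

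These results assume that a linear map makes perceived distance Euclidean. A pre-trained embedding need not have this property, and in practice one fits nonlinear maps (Chen et al., 2025). The noisy recovery guarantees also assume that all users follow one known link function. We drop both assumptions and ask:

> *How many comparisons per user are needed to learn a metric of unknown shape, from users with unknown ideal points and unknown response behavior?*

The answer is two, in every dimension. We assume that users are sampled independently of the questions they receive, which an experimenter can ensure by random assignment. The negative result of Wang et al. then does not apply, because its alternative ideal points are chosen as functions of the questions.

Our argument rests on a linear equation that every user obeys. Sum a user's expected responses around a short cycle of three items. The terms of first and second order cancel, and what remains is a multiple of the cube of the gradient of that user's distance function. This gradient has unit length in the true metric, so contracting the cube with the inverse metric gives a curl-free vector field. For a candidate metric, the curl is linear in the user's expected responses. Its mean square over the crowd can therefore be measured with two comparisons per user. We show that it vanishes only at multiples of the true metric.

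**Contributions.**

1. One comparison per user can carry no information about the metric, even in Euclidean space (Section 3).
2. Two comparisons per user determine the metric, the representation and its dimension, for noisy and for noiseless users (Section 4).
3. A spectral algorithm recovers the metric at any item from polynomially many users (Section 5). For uniform recovery, its exponent in $1/\varepsilon$ is within $O(1/s)$ of the best possible even for a learner who knows all ideal points.

### 1.1 Related work

Besides the three papers above, the closest work is that of Merlo and de Paula (2017). They identify a weighted Euclidean distance and a distribution of voters from aggregate vote shares. They already treat ideal points as draws from a population, but their distance is Mahalanobis in known coordinates and their voters are noiseless. Tatli et al. (2024) learn a population of ideal points when the metric is known.

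Guarantees for nonlinear metrics use stronger feedback. Kumar and Dasgupta (2024) learn smooth distances, and Tatli et al. (2025) learn kernel distances, from triplets in which the reference point is observed. Le Gouic (2015) recovers a geodesic space from complete ordinal information about its distances. Arias-Castro et al. (2023) study uniqueness in Euclidean unfolding, where each user ranks all items. For Gaussian random utilities, Cherapanamjeri et al. (2025) show that three-way choices identify parameters that single pairwise comparisons do not.

We borrow several ideas. Removing individual effects through linear relations among response probabilities is functional differencing (Bonhomme, 2012). Sums around triangles measure inconsistency in the ranking theory of Jiang et al. (2011). Lassas and Saksala (2015) and Ivanov (2018) recover a manifold when the entire real-valued distance difference function of each unknown source is observed. Ivanov reads the metric off the unit length of gradients, as we do. Our noiseless argument inverts a cosine transform, a standard device in stereology (Schneider and Weil, 2008). The plan of learning small pieces of a metric and joining them follows Wang et al.

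## 2 Preliminaries

**The ideal point model.** The items form a connected open set $\mathcal X\subset\mathbb R^d$. The *perceptual space* $\mathcal N$ is a smooth, complete, connected Riemannian manifold of dimension $k\ge2$, with distance $\rho$. A *representation* is a smooth map $f:\mathcal X\to\mathcal N$ whose differential has rank $k$ everywhere. The space $\mathcal N$, its dimension and the map $f$ are all unknown.

Define the matrix $M(x)$ by $v^\top M(x)v=\|Df(x)v\|_{\mathcal N}^2$. It gives the perceived length of every curve of items. Mahalanobis distances correspond to Euclidean $\mathcal N$ and linear $f$.

A *user* is a pair $(u,\Phi)$. Here $u\in\mathcal N$ is an ideal point, and $\Phi:[0,\infty)^2\to[-1,1]$ is a *response rule* with $\Phi(a,b)=-\Phi(b,a)$. Write $r(x)=\rho(f(x),u)$. On the query $z=(x,x')$, the user returns $Y\in\{-1,+1\}$ with mean
$$h(x,x')=\Phi\big(r(x),r(x')\big),$$
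where $+1$ means that $x'$ is preferred. Thus responses depend on the items only through their distances, as in simple scalability (Tversky and Russo, 1969). Responses are independent given the user.

A *crowd* is a distribution over users, and $u$ and $\Phi$ may be dependent. Users are drawn from it independently of each other and of their queries. Asking a user the queries $z$ and $z'$ gives an unbiased estimate $YY'$ of
$$K(z,z')=\mathbb E\big[h(z)h(z')\big].$$

**Assumption 1.** The crowd is of one of two types.

- *Noisy.* Each rule is $C^3$. For each compact set of items, the supremum of $|\partial_1\partial_2^2\Phi(r(x),r(x'))|$ over $x,x'$ in that set has a finite second moment. We write $\kappa(a)=\partial_1\partial_2^2\Phi(a,a)$.
- *Noiseless.* Each rule is $\lambda\,\mathrm{sign}(a-b)$ for a user-specific $\lambda\in[-1,1]$, and the ideal points lie in a bounded set. The classical model has $\lambda=1$, and other values allow random lapses.

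**Definition 1.** A noisy user is *informative* if $\Phi(a,b)\ne0$ for all distinct $a,b\in r(\mathcal X)$, and $\kappa\neq0$ on a dense subset of $r(\mathcal X)$. A noiseless user is informative if $\lambda\ne0$. A crowd is *diverse* if informative users have positive probability and the support of their ideal points has nonempty interior.

This interior may be small and far from the items. For a link $\varphi$ and a disutility curve $\chi$, the rule $\varphi(\chi(a)-\chi(b))$ has $\kappa=\varphi'''(0)\chi'^3$. So logistic and probit users with smooth, strictly increasing $\chi$ are informative. In particular, the *logistic rule* $\tanh(\beta(a^2-b^2)/2)$ used by Wang et al. has $\kappa(a)=-2\beta^3a^3$.

**Facts from geometry.** We use the following standard facts (Lee, 2018, Chapters 6 and 10).

- The cut locus of a point is closed and has measure zero. A point $y$ is in the cut locus of $u$ exactly when $u$ is in that of $y$.
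- The remaining pairs $(y,u)$ form an open set on which $\rho^2/2$ is smooth, with Riemannian gradient $-\exp_y^{-1}(u)$ in $y$.
- Off the cut locus of $y$, the map $\exp_y^{-1}$ is a diffeomorphism onto an open set.

We call $(x,u)$ *regular* if $u\neq f(x)$ and $u$ is outside the cut locus of $f(x)$. When $k=d$, write $A(x)=M(x)^{-1}$. The function $r$ is locally Lipschitz, and at regular points, hence almost everywhere, it satisfies the eikonal equation
$$\nabla r^\top A\,\nabla r=1.\tag{1}$$

**Notation.** The symbol $\nabla$ denotes the vector of ordinary partial derivatives. Norms are Euclidean or Frobenius. We write $a\wedge b=ab^\top-ba^\top$ and $(\operatorname{curl}\omega)_{lm}=\partial_l\omega_m-\partial_m\omega_l$. A *field* is a smooth map $P:\mathcal X\to\mathrm{Sym}(\mathbb R^d)$, and $q_P=\nabla r^\top P\,\nabla r$.

## 3 An impossibility result

With one comparison per user, the learner sees only the crowd average of $h$. A symmetry can make this average vanish.

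**Theorem 1.** *In each of the following cases, the response of a random user to any single query is a fair coin flip.*

1. *The space is Euclidean $\mathbb R^k$, and $f$ is any representation with $\|f\|<R/2$. The crowd is a certain diverse noisy crowd that does not depend on $f$. Its users share a rule that is nondecreasing in its first argument and equals the logistic rule for distances up to $R$.*
2. *The space is any flat torus, and $f$ is any representation. Ideal points are uniform, and the users share any one rule, such as the logistic or the noiseless rule.*

The proof is in Appendix A. Even with adaptive queries and infinitely many users, the responses have the same law for every $f$. The first case includes all Mahalanobis distances of bounded norm on a bounded item set.

## 4 Exact recovery from two comparisons

Multiplying $\rho$ by a constant can be absorbed into the response rules. Our main theorem says that this is the only ambiguity in the metric.

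**Theorem 2.** *Let $f:\mathcal X\to\mathcal N$ and $f':\mathcal X\to\mathcal N'$ be representations with diverse crowds, both noisy or both noiseless. Suppose that, for every two queries, the two responses of a random user have the same joint law in both models.*

*Then $\dim\mathcal N=\dim\mathcal N'$, and $M'=\gamma M$ on $\mathcal X$ for a constant $\gamma>0$. Moreover, $f'=\phi\circ f$ for a diffeomorphism $\phi:f(\mathcal X)\to f'(\mathcal X)$ that multiplies the length of every curve by $\sqrt\gamma$. If both spaces are Euclidean, then $f'=\sqrt\gamma\,Of+b$ for an orthogonal matrix $O$ and a vector $b$.*

For noisy crowds, $K$ is continuous by bounded convergence. It therefore suffices to draw each user's four items independently from any positive density. These items almost surely have the generic pairwise relations of Wang et al.

We now give the steps of the proof, with details in Appendix B. The general case reduces to the following *local setting*, which we assume for the rest of this section. The set $\mathcal X$ is a ball, $k=d$, and $f$ extends to a diffeomorphism from a neighborhood of its closure onto an open set.

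### 4.1 A linear equation shared by all users

Define the cycle sum
$$\Gamma_t(x,v)=h(x-tv,x)+h(x,x+tv)+h(x+tv,x-tv).$$

**Proposition 1.** *For a noisy user, at every $x$ where $r$ is differentiable,*
$$\lim_{t\downarrow0}t^{-3}\,\Gamma_t(x,v)=T(x)[v,v,v],\qquad T=\kappa(r)\,(\nabla r)^{\otimes3}.$$
*For a field $P$, let $(\omega_P)_l=\sum_{i,j}P_{ij}T_{ijl}$. Then $\operatorname{curl}\omega_A=0$ on $\mathcal X$ in the sense of distributions. On the open set of regular points, in the same sense,*
$$\operatorname{curl}\omega_P=\kappa(r)\,\nabla q_P\wedge\nabla r.\tag{2}$$

The equation $\operatorname{curl}\omega_A=0$ is linear in $h$ and linear in $A$. Its coefficients involve neither the ideal point nor the rule. Squaring and averaging gives a convex loss that can be computed from $K$. Noiseless users admit a different loss with the same properties.

**Proposition 2.** *For each type of crowd, there is a countable family of nonnegative quadratic functionals $\mathcal E_w(P)$, determined by $K$ alone, with two properties.*

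1. *$\mathcal E_w(A)=0$ for all $w$.*
2. *If $\mathcal E_w(P)=0$ for all $w$, then almost every informative user satisfies*
$$\nabla q_P\wedge\nabla r=0\quad\text{at all regular points}.\tag{3}$$

### 4.2 The equation determines the metric

Fix $x$. Equation (3) at $x$ depends only on the *jet* $\theta=(P,B_1,\dots,B_d)$ of the field, consisting of its value and its first partial derivatives at $x$. In any coordinates for $u$, put
$$c=\tfrac12r^2,\qquad \xi=\nabla_xc,\qquad H=\nabla_x^2c,\qquad J=\partial\xi/\partial u .$$
Let $B[\xi]$ be the vector with entries $\xi^\top B_l\xi$, and define
$$F_\theta(u)=\xi\wedge\big(2HP\xi+B[\xi]\big)=\xi\wedge\nabla_x(r^2q_P)=-r^3\,\nabla q_P\wedge\nabla r.\tag{4}$$

The matrix $J$ is invertible at regular pairs, so $\xi$ can serve as a coordinate for $u$. The operator $\mathcal R=\xi\cdot\nabla_\xi$ moves the ideal point along its geodesic from $x$. Applying it eliminates the unknown derivatives $B$.

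**Lemma 1.** *At a regular pair, let $A_u$ be the inverse metric tensor at $u$, and let $W=JA_uJ^\top\succ0$. Then $W=H-\mathcal RH$ and*
$$3F_\theta-\mathcal RF_\theta=2\,W\,\big(A(x)\xi\wedge P\xi\big)\,W.\tag{5}$$

**Proposition 3.** *If a field $P$ satisfies (3) for a dense set of ideal points in some nonempty open subset of $\mathcal N$, then $P$ is a constant multiple of $A$.*

So, for a diverse crowd, the common zeros of the losses $\mathcal E_w$ are exactly the multiples of $A$. This proves Theorem 2 in the local setting.

## 5 Approximate recovery from finitely many users

We now take $\mathcal N=\mathbb R^d$ with an unknown complete metric tensor $M$, and let $f$ be the inclusion. We want to learn $M$ on a compact convex set $S$. Fix $x_0\in S$, and set the scale by
$$\bar M(x)=\tfrac1d\operatorname{tr}A(x_0)\cdot M(x).$$

**Assumption 2.** The crowd is noisy. For an integer $s\ge5$ and some $L\ge2$, the set $S$ has diameter at most $L$, we have $S+[-1/L,1/L]^d\subset\mathcal X$, and the following hold.

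- **(a) Smoothness.** Every user's $h$ is $C^s$, with partial derivatives of order at most $s$ bounded by $L$. On $\mathcal X$, the entries of $M$ and $A$, and their partial derivatives of order at most $s-1$, are bounded by $L$.
- **(b) Diversity.** With probability at least $1/L$, a user comes from a subcrowd in which $|\kappa(r)|\ge r^3/L$ on $S$. Ideal points in this subcrowd have a $C^1$ density $\nu$ with compact support $U$ and $\int\|\nabla\nu\|^2/\nu\le L$.
- **(c) No focusing.** No point of $U$ is in the cut locus of a point of $S$. On $S\times U$, the entries of $J^{-1}$ and $M(u)$ are bounded by $L$. So are the entries of $\xi$ and $H$, and their $u$-derivatives of order at most four.

For example, let $\rho(x,u)=\|g(x)-g(u)\|$, where $g$ is a diffeomorphism of $\mathbb R^d$ whose inverse Jacobian and first $s$ derivatives are bounded by $\mathrm{poly}(d)$. Let users be logistic, with individual $\beta$ and $1/\beta$ at most $\mathrm{poly}(d)$. Let items and ideal points lie in a ball of polynomial radius, and let the ideal points have any law smoothed by the density proportional to $(1-\|u\|^2)_+^3$. For fixed $s$, conditions (a)–(c) then hold with $L=\mathrm{poly}(d)$.

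**Learning local metrics.** Under (a), the tensor $T$ is $C^1$. For a field $P$ with jet $\theta$ at $x$,
$$\operatorname{curl}\omega_P(x)=\sum_{|\alpha|\in\{3,4\}}\Pi_\alpha(\theta)\,\partial^\alpha h(x,x),$$
where the $\Pi_\alpha$ are fixed linear maps given in Appendix C.1. Define the quadratic form
$$Q_x(\theta)=\mathbb E\|\operatorname{curl}\omega_P(x)\|^2=\sum_{\alpha,\alpha'}\langle\Pi_\alpha\theta,\Pi_{\alpha'}\theta\rangle\;\partial_z^\alpha\partial_{z'}^{\alpha'}K\big((x,x),(x,x)\big).\tag{6}$$

The jets with $P=0$ and $B_l=e_lb^\top+be_l^\top$, for $b\in\mathbb R^d$, form a subspace $\mathcal Z$ on which the curl always vanishes. We therefore work on $\mathcal Z^\perp$. Let $\theta(x)$ be the projection of the jet of $A$ onto $\mathcal Z^\perp$. We will see that it spans the kernel of $Q_x$ there.

**Joining local metrics.** An eigenvector gives $\theta(x)$ only up to a factor that depends on $x$. Its derivative part lets us align these factors. Let $v=x-x_0$ and $x_\tau=x_0+\tau v$, and choose a unit vector $\eta\perp v$. Let $(P_\tau,B_\tau)$ be any nonzero multiple of $\theta(x_\tau)$. The quantity $\sum_lv_l\,\eta^\top B_l\eta$ vanishes on $\mathcal Z$, so
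$$\ell(\tau):=\frac{d}{d\tau}\log\eta^\top A(x_\tau)\eta=\frac{\sum_lv_l\,\eta^\top B_{\tau,l}\,\eta}{\eta^\top P_\tau\eta}.$$
Integrating gives
$$\bar M(x)^{-1}=d\cdot\frac{\eta^\top P_0\eta}{\operatorname{tr}P_0}\cdot\exp\Big(\int_0^1\ell(\tau)\,d\tau\Big)\cdot\frac{P_1}{\eta^\top P_1\eta}.\tag{7}$$

**Algorithm 1: Metric learning from two comparisons per user.**

*Input:* a target $x\in S$, a step size $t$, and integers $n_0$ and $m$. The *nodes* are $0$, $1$, and the points of the $s$-point Gauss–Legendre rule on each of $m$ equal subintervals of $[0,1]$.

*Stage 1: learning local metrics.* For each node $\tau$:

1. Replace the derivatives in (6) at $x_\tau$ by finite differences of step $t$ (Appendix C.3).
2. Estimate each required value $K(z,z')$ by averaging $YY'$ over $n_0$ fresh users.
3. Let $(P_\tau,B_\tau)$ be a unit eigenvector for the least eigenvalue of the resulting form on $\mathcal Z^\perp$.

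*Stage 2: reconstruction.* Evaluate (7) by quadrature and output its inverse $\hat M(x)$.

### 5.1 Recovery guarantees

Below, $C$ denotes an absolute constant and $C_s$ a constant depending only on $s$. Proofs are in Appendix C.

**Theorem 3.** *Under Assumption 2, let $x\in S$ and $\varepsilon,p\in(0,1/2)$. With parameters chosen from $d,s,L,\varepsilon,p$, Algorithm 1 asks two nonadaptive comparisons of each of*
$$n\le C_s\,(dL)^C\,\varepsilon^{-2-\frac{17}{s-4}}\log\frac1{\varepsilon p}$$
*users. It runs in time polynomial in $n$ and $d$, and $\|\hat M(x)-\bar M(x)\|\le\varepsilon$ with probability at least $1-p$.*

The polynomial dependence on $d$ comes from the following spectral gap. It does not require any user to be near $x$.

**Proposition 4.** *Under Assumption 2, for each $x\in S$ we have $Q_x(\theta(x))=0$. Moreover, $Q_x(\theta)\ge(dL)^{-C}$ for every unit $\theta\in\mathcal Z^\perp$ orthogonal to $\theta(x)$.*

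**Corollary 1.** *Under Assumption 2 with $S=[0,1]^d$, one can achieve $\sup_S\|\hat M-\bar M\|\le\varepsilon$ with probability $1-p$, using two comparisons from each of*
$$O_{d,s,L}\Big(\varepsilon^{-2-\frac d{s-1}-\frac{17}{s-4}}\log\frac1{\varepsilon p}\Big)$$
*users.*

The term $d/(s-1)$ cannot be avoided, even with much stronger feedback.

**Theorem 4.** *Let $S=[0,1]^d$ and $x_0=0$. Let $L$ be large enough and $\varepsilon$ small enough, in terms of $d$ and $s$. Suppose a learner has error at most $\varepsilon$ with probability $2/3$ in every model satisfying Assumption 2. Then its total budget of comparisons is*

- *$\Omega_{d,s}\big(\varepsilon^{-2-\frac2{s-1}}\big)$ if the error is measured at the center of $S$;*
- *$\Omega_{d,s}\big(\varepsilon^{-2-\frac{d+2}{s-1}}\big)$ if the error is measured uniformly on $S$.*

*This holds even if the learner sees every user's ideal point and rule, and asks each user any number of adaptive queries.*

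**Remark 1.** For a finite hypothesis class, the number of users stays polynomial in $d$. Let $\mathcal M$ be a finite class of fields, such as networks with weights of bounded precision, and suppose one member is uniformly within $\varepsilon$ of $\bar M$. Run Algorithm 1 at $N=\lceil\delta^{-1}\log(|\mathcal M|/p)\rceil$ items drawn independently from any distribution on $S$, each with failure probability $p/N$. Select any member within $2\varepsilon$ of all the estimates. With probability $1-2p$, it is within $3\varepsilon$ of $\bar M$ outside a set of probability $\delta$. Indeed, a member that violates this is $3\varepsilon$-accurate on the whole sample with probability at most $(1-\delta)^N\le p/|\mathcal M|$.

## 6 Conclusion and future work

Two comparisons per user are necessary and sufficient to determine a shared Riemannian metric from a diverse crowd. This requires no subspace structure, no linearity and no knowledge of the link functions.

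The finite-sample theorem is narrower than the identification theorem. It needs chosen queries, smooth responses and $k=d$. Its exponent $C$ is large, so we do not claim that the algorithm is practical as stated. It remains open to close the $O(1/s)$ gap in the rates and to find sharp rates for passive or noiseless queries. Other open cases are Finsler metrics and kernel distances whose feature space has dimension larger than $d$.

# Supplementary Material

## A Proofs for Section 3

**Proof of Theorem 1.** For the first case, take a smooth nondecreasing $\chi$ that equals $a^2$ on $[0,R]$ and is constant on $[2R,\infty)$. Give every user the rule $\Phi(a,b)=\tanh(\beta(\chi(a)-\chi(b))/2)$. Draw ideal points from a smooth, compactly supported density that is a positive constant on the ball of radius $3R$. Users with $\|u\|<R/2$ are informative, so the crowd is diverse.

Let $y=f(x)$ and $y'=f(x')$. The function $u\mapsto\Phi(\|y-u\|,\|y'-u\|)$ vanishes outside the ball of radius $3R$. Its mean is therefore a multiple of its Lebesgue integral. The reflection $u\mapsto y+y'-u$ preserves Lebesgue measure and exchanges the two distances. By antisymmetry, the integral is zero.

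On a flat torus, the same reflection is an isometry that exchanges $y$ and $y'$ and preserves the uniform measure. So the mean is again zero. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 1

The function $\partial_1\partial_2\Phi$ is antisymmetric, so it vanishes on the diagonal. Hence, for any $a_-,a_0,a_+\ge0$,
$$\begin{aligned}\Phi(a_-,a_0)+\Phi(a_0,a_+)+\Phi(a_+,a_-)&=-\int_{a_0}^{a_-}\!\!\int_{a_0}^{a_+}\partial_1\partial_2\Phi(y_1,y_2)\,dy_2\,dy_1\\&=-\int_{a_0}^{a_-}\!\!\int_{a_0}^{a_+}\!\!\int_{y_1}^{y_2}\partial_1\partial_2^2\Phi(y_1,y_3)\,dy_3\,dy_2\,dy_1.\end{aligned}\tag{8}$$
If the last integrand is replaced by $1$, the right side equals $\frac12(a_--a_0)(a_+-a_0)(a_--a_+)$. Take $a_0=r(x)$ and $a_\pm=r(x\pm tv)=a_0\pm t\,\nabla r\cdot v+o(t)$. Continuity of the integrand gives
$$\Gamma_t(x,v)=t^3\kappa(r)(\nabla r\cdot v)^3+o(t^3).$$

Let $\Lambda$ be an antiderivative of $\kappa$. Then $\Lambda\circ r$ is locally Lipschitz, and
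$$\omega_P=q_P\,\nabla(\Lambda\circ r)\quad\text{almost everywhere}.$$
By (1), $\omega_A$ is a weak gradient, so its curl is zero. On the regular set, $q_P$ is smooth, and the product rule for distributions gives (2). ∎

### B.2 Proof of Proposition 2

**Noisy crowds.** For $w\in C_c^\infty(\mathcal X)$, define
$$\mathcal E_w(P)=\mathbb E\,\Big\|\int\omega_P\wedge\nabla w\,dx\Big\|^2.$$
The integral is the distribution $\operatorname{curl}\omega_P$ tested against $w$. So $\mathcal E_w(A)=0$ by Proposition 1.

We next show that $K$ determines $\mathcal E_w$. By polarization, each $T_{ijl}$ is a fixed linear combination of the values $T[v,v,v]$ at finitely many fixed vectors $v$. Let $T^t_{ijl}$ be the same combination of the values $t^{-3}\Gamma_t(x,v)$, and define $\mathcal E^t_w(P)$ using $T^t$ in place of $T$. Expanding the square writes $\mathcal E_w^t(P)$ as a sum of integrals of $K$, with coefficients that depend only on $P$, $w$ and $t$.

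The functions $r$ share a Lipschitz constant. So by (8) and Assumption 1, for all small $t$, the tensor $T^t$ is bounded on the support of $w$ by one square-integrable random variable. For each user it converges to $T$ almost everywhere. Dominated convergence gives $\mathcal E^t_w(P)\to\mathcal E_w(P)$, so $K$ determines the limit.

Finally, let $w$ range over a countable dense family of test functions. If all $\mathcal E_w(P)$ vanish, then $\operatorname{curl}\omega_P=0$ for almost every user. By (2), $\kappa(r)\nabla q_P\wedge\nabla r=0$ on the regular set. There $r$ is an open map. Hence, for an informative user, $\kappa(r)\neq0$ on a dense subset of the regular set, and (3) follows by continuity.

**Noiseless crowds.** Write $h=\lambda g$, where $g(x,x')=\mathrm{sign}(r(x)-r(x'))$. In the local setting, $\|\nabla r\|$ is bounded above and away from zero almost everywhere, uniformly over users.

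*Step 1: the derivative of $g$.* Let $\sigma_a$ be $(d-1)$-dimensional Hausdorff measure on $\{r=a\}$, weighted by $1/\|\nabla r\|$. The coarea formula says that Lebesgue measure on $\mathcal X$ equals $\int\sigma_a\,da$. In particular, preimages of null sets under $r$ are null.

By completeness, the set $\{a<\rho(\cdot,u)\le a+\delta\}$ lies in the image under $\exp_u$ of a spherical shell of width $\delta$. The ideal points and the distances involved are bounded, and the Jacobian of the exponential map is bounded on compact sets. So this set has volume $O(\delta)$. It follows that $\sigma_a(\mathcal X)$ is bounded for almost every $a$, uniformly over users.

Define, on $\mathcal X^2$,
$$\sigma=\int\sigma_a\otimes\sigma_a\,da,\qquad\zeta(x,x')=\big(\nabla r(x),-\nabla r(x')\big).$$
The measure $\sigma$ has uniformly bounded mass and absolutely continuous marginals. In particular, $\zeta$ is defined $\sigma$-almost everywhere.

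We claim that the distributional gradient of $g$ is $2\zeta\sigma$. It suffices to test against products $w_1(x)w_2(x')$. The function $\Psi(a)=\int\mathrm{sign}(a-r(x'))w_2(x')\,dx'$ is Lipschitz, with $\Psi'(a)=2\int w_2\,d\sigma_a$ almost everywhere. Therefore
$$-\iint g\,w_2\nabla w_1=\int w_1\Psi'(r)\nabla r\,dx=2\int w_1(x)w_2(x')\nabla r(x)\,d\sigma.$$
The derivative in $x'$ follows by antisymmetry, which proves the claim.

*Step 2: reading the derivative from $K$.* Fix $v\in\mathbb R^{2d}$ and a nonnegative $w\in C_c(\mathcal X^2)$. Then
$$\lim_{t\downarrow0}\frac1t\int w(z)\,|g(z+tv)-g(z)|\,dz=2\int w\,|v\cdot\zeta|\,d\sigma.$$
Indeed, the difference quotient is an average of translates of the measure $2(v\cdot\zeta)\sigma$. This gives the upper limit, and also a bound that is uniform over users and small $t$. The quotient converges weakly to that measure, so lower semicontinuity of total variation gives the lower limit.

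Since $g=\pm1$ almost everywhere, we have $(g(z+tv)-g(z))^2=2|g(z+tv)-g(z)|$ almost everywhere. The quantity $\mathbb E(h(z+tv)-h(z))^2$ is determined by $K$. By dominated convergence, $K$ therefore determines
$$I_w(v)=\mathbb E\Big[\lambda^2\int w\,|v\cdot\zeta|\,d\sigma\Big].$$
By linearity, this holds for all $w\in C_c(\mathcal X^2)$.

*Step 3: the loss.* Let $v$ be standard Gaussian, and let $\mathrm{He}_4(v)$ be its fourth Hermite tensor. For a unit vector $e$ and $Z=v\cdot e$, we have $\mathbb E[\mathrm{He}_4(v)\mid Z]=(Z^4-6Z^2+3)e^{\otimes4}$. Also $\mathbb E[|Z|(Z^4-6Z^2+3)]=-\sqrt{2/\pi}$. Hence
$$\mathbb E_v\big[I_w(v)\,\mathrm{He}_4(v)\big]=-\sqrt{2/\pi}\;\mathbb E\Big[\lambda^2\int w\,\frac{\zeta^{\otimes4}}{\|\zeta\|^3}\,d\sigma\Big].$$
The difference $q_P(x)-q_P(x')$ is a quadratic form in $\zeta$ whose coefficients are known continuous functions of $(x,x')$. Absorbing these coefficients into $w$, we see that $K$ determines
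$$\mathcal E_w(P)=\mathbb E\Big[\lambda^2\int w\,\frac{(q_P(x)-q_P(x'))^2}{\|\zeta\|^3}\,d\sigma\Big].$$
Let $w$ range over countably many nonnegative functions whose positivity sets cover $\mathcal X^2$. Equation (1) gives $\mathcal E_w(A)=0$.

Suppose all $\mathcal E_w(P)$ vanish. Then, for almost every informative user and almost every $a$, the function $q_P$ is constant $\sigma_a$-almost everywhere. The regular part of $\{r=a\}$ is a smooth hypersurface, on which $q_P$ is continuous and $\sigma_a$ has positive density. So $q_P$ is constant on it, which gives $\nabla q_P\wedge\nabla r=0$ there. These hypersurfaces cover almost all of $\mathcal X$, and (3) follows by continuity. ∎

### B.3 Proofs for Section 4.2

**Proof of Lemma 1.** Write $A=A(x)$. The eikonal equations in $u$ and in $x$ read
$$2c=\nabla_uc^\top A_u\nabla_uc,\qquad 2c=\xi^\top A\xi.$$
Differentiating the first in $x$ gives $\xi=JA_u\nabla_uc$. Hence $\mathcal R=(A_u\nabla_uc)\cdot\nabla_u$. Differentiating in $x$ again gives $H=\mathcal RH+JA_uJ^\top$, which is the first claim.

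Differentiating the second equation in $u$ gives $\nabla_uc=J^\top A\xi$, and so $\xi=WA\xi$. Now apply $\mathcal R\xi=\xi$ and $\mathcal RH=H-W$ to (4). This gives
$$3F_\theta-\mathcal RF_\theta=2\,\xi\wedge WP\xi=2\,(WA\xi)\wedge(WP\xi)=2\,W(A\xi\wedge P\xi)W.\qquad∎$$

We will use the following observation twice. Let $G=M(x)P$, so that $M(x)(A\xi\wedge P\xi)M(x)=\xi\wedge G\xi$. For $l\ne m$,
$$(\xi\wedge G\xi)_{lm}\ \text{ has coefficient }G_{ml}\text{ on }\xi_l^2\ \text{ and }\ G_{mm}-G_{ll}\text{ on }\xi_l\xi_m.\tag{9}$$

**Proof of Proposition 3.** Fix $x$, and let $\theta$ be the jet of $P$ at $x$. Within the given open set, the points $u$ for which $(x,u)$ is regular form a nonempty open set. By (3) and (4), $F_\theta$ vanishes on a dense subset of it, and hence on all of it.

By (5), $A\xi\wedge P\xi=0$ for an open set of $\xi$, and hence as a polynomial in $\xi$. By (9), $P(x)=a(x)A(x)$ for a scalar $a(x)$.

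This holds at every $x$, so $a$ is smooth and $q_P=a$ at regular points. Now (3) gives $\nabla a(x)\wedge\xi=0$ for an open set of $\xi$. Since $d\ge2$, it follows that $\nabla a=0$. ∎

### B.4 Proof of Theorem 2

The hypothesis gives $K=K'$. We first show that, for $z=(x,x')$,
$$K(z,z)=0\iff f(x)=f(x').$$
If $f(x)=f(x')$, then $h(z)=0$ by antisymmetry. Conversely, suppose $K(z,z)=0$. Then almost every informative user has $r(x)=r(x')$. By diversity and continuity, $\rho(f(x),u)=\rho(f(x'),u)$ for all $u$ in a nonempty open set. Choose such a $u$ outside both cut loci, and differentiate the squared distances. This gives $\exp_u^{-1}f(x)=\exp_u^{-1}f(x')$, so $f(x)=f(x')$.

Thus $f$ and $f'$ have the same fibers. These fibers are embedded submanifolds of dimension $d-k$, and also of dimension $d-k'$, so $k=k'$.

Through any item, take a small $k$-dimensional disc $D$ transverse to the fiber. Restrict both models to the items in $D$. Both restrictions are in the local setting, both crowds remain diverse, and they have the same $K$. Let $A_D$ and $A'_D$ be their inverse metric tensors.

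Proposition 2 for the second model gives $\mathcal E_w(A_D')=0$ for all $w$. The losses depend only on $K$, so Propositions 2 and 3 for the first model show that $A_D'$ is a constant multiple of $A_D$. The constant is positive because both are positive definite.

Since the fibers agree, $\phi(f(x))=f'(x)$ defines a bijection from $f(\mathcal X)$ to $f'(\mathcal X)$. On the open set $f(D)$ it equals $f'|_D\circ(f|_D)^{-1}$. So it is a diffeomorphism that multiplies the metric tensor by a locally constant factor. As $f(\mathcal X)$ is connected, this factor is one constant $\gamma$, and $M'=\gamma M$.

In the Euclidean case, $\gamma^{-1/2}\phi$ is a local isometry of a connected open set. It is therefore the restriction of a rigid motion. ∎

## C Proofs for Section 5

We write $a\lesssim b$ for $a\le(dL)^Cb$, and $a\lesssim_sb$ for $a\le C_s(dL)^Cb$. The constants may change from line to line.

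### C.1 The quadratic form

Apply (8) to the antisymmetric function $(a,b)\mapsto h(x+av,x+bv)$, at the points $-t,0,t$. This shows that $t^{-3}\Gamma_t(x,v)$ converges at every $x$, to
$$T(x)[v,v,v]=(v\cdot\nabla_x)(v\cdot\nabla_{x'})^2h\,\big|_{x'=x}.$$
So $T_{ijl}$ is the symmetrization of $\partial_{x_i}\partial_{x'_j}\partial_{x'_l}h(x,x)$, which is $C^1$. The identities of Proposition 1 therefore hold pointwise. For a field with jet $\theta=(P,B)$,
$$(\operatorname{curl}\omega_P)_{lm}=\sum_{i,j}\Big[P_{ij}(\partial_lT_{ijm}-\partial_mT_{ijl})+(B_l)_{ij}T_{ijm}-(B_m)_{ij}T_{ijl}\Big].$$
This formula defines the maps $\Pi_\alpha$. There are $O(d^4)$ of them, and each has norm $\lesssim1$.

The expression vanishes on $\mathcal Z$ because $T$ is symmetric. It vanishes at the jet of $A$ by Proposition 1. Hence $Q_x(\theta(x))=0$.

### C.2 Proof of Proposition 4

Fix $x$, and let $\theta_A$ be the jet of $A$ at $x$. Let $\theta=(P,B)$ be a unit vector orthogonal to $\mathcal Z$ and to $\theta(x)$. Its distance from $\mathbb R\theta_A+\mathcal Z$ is then $1$.

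Put $F=F_\theta$ and $\delta=\|F\|_{L^2(\nu)}$. By (2), (4) and Assumption 2(b),
$$Q_x(\theta)\ge L^{-3}\delta^2.$$
We may assume $\delta\le1$. We will show that $\theta$ is within distance $\lesssim\delta^{1/8}$ of $\mathbb R\theta_A+\mathcal Z$. This gives $\delta\ge(dL)^{-C}$, as required.

*Step 1: an ideal point at which three derivatives are small.* Let $g$ be smooth near $U$, and suppose that $g$ and its first two derivatives are $\lesssim1$ on $U$. Integration by parts and Cauchy–Schwarz give
$$\int(\partial_jg)^2\nu=-\int g\,(\partial_j^2g)\,\nu-\int g\,(\partial_jg)\,\partial_j\nu\ \lesssim\ \|g\|_{L^2(\nu)},$$
where the last integral is bounded using $\int\|\nabla\nu\|^2/\nu\le L$.

By Assumption 2(c), the first expression in (4) is smooth near $U$, and its derivatives of order at most four are $\lesssim1$ on $U$. Apply the inequality to the entries of $F$, then to their first derivatives, and then to their second derivatives. The derivatives of order $j\le3$ thus have $L^2(\nu)$ norm $\lesssim\delta^{2^{-j}}$.

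Summing their squares, we find a point $u_0\in U\setminus\{x\}$ at which all derivatives of $F$ of order at most three are $\lesssim\delta^{1/8}$.

*Step 2: the value is nearly a multiple of $A$.* All derivatives below are evaluated at $u_0$. Since $\nabla_\xi=J^{-\top}\nabla_u$, Assumption 2(c) lets us pass to the coordinate $\xi$. The $\xi$-derivatives of order at most three are then $\lesssim\delta^{1/8}$ for $F$, and $\lesssim1$ for $H$.

By Lemma 1, $W=H-\mathcal RH$, so its derivatives of order at most two are $\lesssim1$. Also $W^{-1}=J^{-\top}M(u)J^{-1}$ has norm $\lesssim1$. Hence the derivatives of $W^{-1}$ of order at most two are $\lesssim1$ as well. With $G=M(x)P$, equation (5) reads
$$\xi\wedge G\xi=\tfrac12\,M(x)W^{-1}(3F-\mathcal RF)W^{-1}M(x).$$
Differentiating twice shows that the coefficients of the quadratic on the left are $\lesssim\delta^{1/8}$. By (9), for $a=G_{11}$,
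$$\|P-aA(x)\|\lesssim\delta^{1/8}.$$

*Step 3: the remainder is nearly in $\mathcal Z$.* Let $(P',B')=\theta-a\theta_A$. Since $F_{\theta_A}=0$ by (1) and (4),
$$\Omega(\xi):=\xi\wedge B'[\xi]=F-2\,\xi\wedge HP'\xi.$$
We have $\|P'\|\lesssim\delta^{1/8}$. Differentiating three times shows that the coefficients of the cubic $\Omega$ are $\lesssim\delta^{1/8}$.

The vector $B'[\xi]$ is homogeneous of degree two, so Euler's identity gives
$$\sum_l\partial_{\xi_l}\Omega_{lm}=(d+1)\,B'[\xi]_m-\xi_m\operatorname{div}B'[\xi].$$
Write the linear form $\operatorname{div}B'[\xi]$ as $2(d+1)\,b\cdot\xi$. Then $B'[\xi]-2(b\cdot\xi)\xi$ has coefficients $\lesssim\delta^{1/8}$. This says that $\|B'_m-e_mb^\top-be_m^\top\|\lesssim\delta^{1/8}$ for every $m$. So $\theta-a\theta_A$ is within $\lesssim\delta^{1/8}$ of $\mathcal Z$. ∎

### C.3 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Let $\delta=\varepsilon/(C_s(dL)^C)$, with sufficiently large constants, and set
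$$t=\min\{\delta^{1/(s-4)},\,1/(sL)\}.$$

*Finite differences.* A multi-index $\alpha$ with $|\alpha|\le4$ involves at most four coordinates. Interpolate in those coordinates on the product grid with offsets $0,t,\dots,(s-1)t$. Let $\Delta^\alpha$ be the derivative $\partial^\alpha$ of the interpolant at the base point. All items used lie in $\mathcal X$, because $st\le1/L$.

The functional $\Delta^\alpha$ uses at most $s^4$ values, with total absolute weight at most $C_st^{-4}$. It is exact on polynomials of degree less than $s$. By Taylor's theorem,
$$|\Delta^\alpha h-\partial^\alpha h|\le C_sLt^{s-4}\le C_sL\delta.$$
So $\Delta_z^\alpha\Delta_{z'}^{\alpha'}K=\mathbb E[\Delta^\alpha h\,\Delta^{\alpha'}h]$ is within $\lesssim_s\delta$ of the corresponding derivative of $K$.

*Sampling.* The algorithm needs $N\le C_sd^8m$ values of $K$. Take $n_0=\lceil2\delta^{-2}t^{-16}\log(2N/p)\rceil$. By Hoeffding's inequality, all these values are estimated within $\delta t^8$, with probability at least $1-p$. On this event, the estimated form satisfies $\|\hat Q-Q\|_{\mathrm{op}}\lesssim_s\delta$ at every node.

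*Eigenvectors.* By Weyl's inequality, the least eigenvalue of $\hat Q$ is $\lesssim_s\delta$ in absolute value. Its unit eigenvector $\hat\theta$ therefore satisfies $\|Q\hat\theta\|\lesssim_s\delta$. By Proposition 4, $\hat\theta$ is within $\lesssim_s\delta$ of $\pm\theta(x_\tau)/\|\theta(x_\tau)\|$.

We have $\|\theta(x_\tau)\|\lesssim1$ and $A\succeq I/(dL)$. So, for the exact unit eigenvectors, the denominators in $\ell$ and in (7) are at least $(dL)^{-C}$ in absolute value. Each ratio is thus estimated within $\lesssim_s\delta$, whichever sign the eigenvector has.

*Quadrature.* The function $a(\tau)=\eta^\top A(x_\tau)\eta$ satisfies $a\ge1/(dL)$ and $|a^{(j)}|\le(dL)^{j+1}$ for $j\le s-1$. Hence $|\ell^{(s-2)}|\le C_s(dL)^{3(s-1)}$, and the quadrature error is at most $C_s(dL)^{3(s-1)}m^{-(s-2)}$. This is at most $\delta$ for some
$$m\lesssim_s\delta^{-1/(s-2)}.$$
The quadrature weights are positive and sum to one, so $\int\ell$ is estimated within $\lesssim_s\delta$.

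All factors in (7) are $\lesssim1$, and so is $\|\bar M(x)\|$. Multiplying and inverting gives $\|\hat M(x)-\bar M(x)\|\lesssim_s\delta$. This is at most $\varepsilon$ by the choice of $\delta$.

*Cost.* The number of users is
$$Nn_0\lesssim_s\varepsilon^{-2-\frac{16}{s-4}-\frac1{s-2}}\log\frac1{\varepsilon p},$$
which is within the stated bound. The computation consists of averaging and of $sm+2$ eigenvector problems of dimension $O(d^3)$. ∎

**Proof of Corollary 1.** Divide $S$ into cubes whose side is a small multiple of $\varepsilon^{1/(s-1)}$. On each cube, take a product grid with $s-1$ points per coordinate. This gives $O(\varepsilon^{-d/(s-1)})$ points in all.

Apply Theorem 3 at each point, with accuracy a small multiple of $\varepsilon$, and divide the failure probability among the points. Then interpolate on each cube. The interpolation operator has sup-norm $O_{d,s}(1)$ and reproduces polynomials of degree $s-2$. By Taylor's theorem, the uniform error is at most $\varepsilon$. ∎

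### C.4 Proof of Theorem 4

Take $\mathcal X=(-1,2)^d$. Give all users the logistic rule with $\beta=1$, and draw ideal points from the density proportional to $(1-\|u\|^2)_+^3$. Fix a smooth $\psi$, supported in $(-\frac12,\frac12)^d$, with $\partial_1\psi(0)=1$.

For an odd integer $1/t$, divide $S$ into $t^{-d}$ cells of side $t$, with centers $y_j$. Put
$$g_j(x)=x+a\,t^s\,\psi\big((x-y_j)/t\big)\,e_1,$$
where the constant $a>0$ is small enough that $\|Dg_j-I\|\le1/2$ for all $t\le1$. Each $g_j$ is a diffeomorphism of $\mathbb R^d$. The metric tensor $M_j=Dg_j^\top Dg_j$ has distance $\|g_j(x)-g_j(u)\|$ and empty cut loci. Let $M_0=I$.

The derivatives of $g_j$ of orders $1$ to $s$ are bounded independently of $t$. So all these models satisfy Assumption 2 with one $L=L(d,s)$. Also $M_j(0)=I$, so $\bar M_j=M_j$.

Choose $t\asymp\varepsilon^{1/(s-1)}$ with $at^{s-1}>\varepsilon$. Then
$$(M_j)_{11}(y_j)=(1+at^{s-1})^2>1+2\varepsilon.$$
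A learner that is $\varepsilon$-accurate at $y_j$ therefore distinguishes model $j$ from model $0$ with probability $2/3$. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of its transcript, including the ideal points. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge2/9$.

The log-odds of a response differ between the two models by $O(t^s)$. They differ only if one of $x,x',u$ lies in the interior of cell $j$. Let $n_j$ count these comparisons. The divergence between two Bernoulli laws is at most one eighth of the squared difference of their log-odds. The ideal points have the same law in both models, so the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le O(t^{2s})\,\mathbb E_0[n_j].$$

Thus $\mathbb E_0[n_j]=\Omega(t^{-2s})$. Taking the central cell gives $n=\Omega(\varepsilon^{-2s/(s-1)})$, which is the first bound.

A uniformly accurate learner satisfies this inequality for every cell, and $\sum_jn_j\le3n$. Hence $n=\Omega(t^{-2s-d})=\Omega(\varepsilon^{-(2s+d)/(s-1)})$, which is the second bound. ∎
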